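# How Much of the Noise Must Be Hidden? Table Size and Oblivious Transfer Cost of Two-Party Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Kii, Ichikawa and Miura sample noise for $(\varepsilon,\delta)$-differential privacy by adding up oblivious table lookups. Their tables grow as $\delta\to0$, and their reported error exceeds that of letting each party add its own noise. We show that both drawbacks disappear if each party also adds a small private correction, and we bound the cost that remains. We consider two semi-honest parties, sensitivity one, $\varepsilon\le1$, and $L^1$ error within a factor $1+\eta$ of the discrete Laplace mechanism, for small $\eta$.

One table of length $O\big(\log^2(1/\eta)/(\eta(\eta+\varepsilon^2))\big)$ suffices with $\delta=0$. Conversely, with $\delta=0$ and independent private corrections, the product of the table lengths must be $\Omega\big(\log(1/\eta)/(\eta(\eta+\varepsilon^2))\big)$, however the lookups are combined. Both bounds are attained: for fixed $\varepsilon$, the lower bound is tight exactly when $e^\varepsilon$ is a Pisot number, and the upper bound is tight for almost every $\varepsilon$. Finally, among all information-theoretically private protocols for counting over a large enough range, $\Theta\big(\log\frac1{\eta+\delta/\varepsilon}\big)$ bit oblivious transfers are necessary and sufficient when $\eta+\delta/\varepsilon$ is small.

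**Keywords:** differential privacy, two-party computation, table lookup, oblivious transfer, lower bounds

## 1 Introduction

Two organizations that compute a statistic of their joint data usually want the result to satisfy differential privacy (DP). The guarantee has to hold against each of them, so noise that a party knows gives no protection against that party. Secure sampling answers this by hiding all of the noise from both.

**Prior Works.** A single hidden table needs at least $1/\delta$ entries. Kii, Ichikawa and Miura [15] reduce this to roughly $\delta^{-1/N}$ by summing $N$ lookups. For $(1,2^{-40})$-DP and $N=2$, they report 7.4 MB of communication and $L^1$ error 1.423. A trusted curator has error 0.851. Distributed sampling, in which each party adds a full noise of its own, has error 1.367. They leave open whether small tables force a larger error.

**Our Aim.** We keep the privacy goal of [15], namely DP in the view of each party. We ask how much secure computation is needed to come within a factor $1+\eta$ of the curator's error.

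**Our Approach.** Large tables are needed only to represent the tails of the noise. The tails contribute little error, so it is cheap for both parties to supply them. We therefore draw the bulk from a short hidden table and let each party privately repair its defects. The lower bounds measure how much of the noise can be supplied privately.

**Our Contribution.** For semi-honest parties, sensitivity one, $\varepsilon\le1$ and small $\eta$, we prove the following.

1. The shortest table that gives pure DP with independent private corrections has length $L^*$ with
$$\Omega(\log(1/\eta))\ \le\ \eta(\eta+\varepsilon^2)L^*\ \le\ O(\log^2(1/\eta))$$
(Theorems 5.2 and 6.1). In particular, $L^*$ stays bounded as $\varepsilon\to0$. The lower bound also applies to the product of the lengths of several tables, under any transformation function.
2. For fixed $\varepsilon$, the lower order is correct if and only if $e^\varepsilon$ is a Pisot number. The upper order is correct for almost every $\varepsilon$ (Theorem 6.4).
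3. For small $\zeta=\eta+\delta/\varepsilon$, counting with $(\varepsilon,\delta)$-DP takes $\Theta(\log(1/\zeta))$ ideal bit oblivious transfers (OTs) (Theorems 7.1 and 7.2). The lower bound allows unlimited communication and assumes an input range of size at least $1/(\varepsilon\zeta)$.

For example, at $\varepsilon=1$ a table of 1,519 entries gives $\delta=0$ and error at most 0.891.

**Structure of This Paper.** Sections 2–4 give background, tools and definitions. Section 5 constructs the tables, and Section 6 bounds their length from below. Section 7 treats arbitrary protocols. Section 8 gives numerical examples, and Section 9 concludes.

## 2 Related Works

**Fully hidden noise.** Circuit samplers [3, 4, 7, 14] and table samplers [5, 6, 15, 18] hide the whole noise. Their cost for one sample grows as $\delta$, or the permitted statistical distance, decreases. Ours does not, because we require only that each view be differentially private.

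**Distributed noise.** Adding local noises [4, 21] needs no secure sampling. With two parties it loses a constant factor in error. It is our scheme with a table of length one.

**Purification.** Removing $\delta$ by mixing in a little widely spread noise is an idea of Balcer and Vadhan [1], developed further by Lin et al. [16]. We use it too. Their mixtures cover the whole output range, so the precision they need depends on that range. Our corrections are fitted to the table and do not depend on the range.

**Limits of two-party DP.** McGregor et al. [17] and Goyal et al. [11] prove accuracy gaps for protocols without OT, using the product structure of transcripts, as we do. Accurate protocols for XOR and inner product imply OT [10, 12]. Beimel and Malkin [2] count the oracle calls needed for exact secure computation. We know of no published trade-off between the error of a private count and the table length or number of OTs in our setting.

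## 3 Preliminary

Throughout, $0<\varepsilon\le1$, $p=e^{-\varepsilon}$ and $S=\frac{1+p}{1-p}$. The parameter $\eta$ is at most a small absolute constant. Implied constants are absolute except in Section 6.2. We write $P_Y$ for the probability mass function (PMF) of $Y$, $*$ for convolution, and $x^\pm=\max\{\pm x,0\}$.

### 3.1 Smooth Distributions

The distribution $\mathrm{Geom}(p)$ has PMF $(1-p)p^k$ on $k\ge0$. The difference of two independent copies follows the discrete Laplace distribution $\mathrm{DLap}(p)$, with PMF $p^{|k|}/S$. Its two-sided tail at an integer $t\ge1$ and its $L^1$ error are
$$\varphi(t)=\frac{2p^t}{1+p},\qquad \mathrm{OPT}_\varepsilon=\sum_{t\ge1}\varphi(t)=\frac1{\sinh\varepsilon}.$$
We use $\varepsilon/2\le1-p\le\varepsilon$, $\ 2/\varepsilon\le S\le3/\varepsilon$ and $0.85/\varepsilon\le\mathrm{OPT}_\varepsilon\le1/\varepsilon$.

**Definition 3.1.** A function $f:\mathbb Z\to\mathbb R_{\ge0}$ is *$\varepsilon$-smooth* if $f(k\pm1)\ge pf(k)$ for all $k$. A random variable is $\varepsilon$-smooth if its PMF is.

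Adding $Y$ gives $(\varepsilon,0)$-DP for all integer queries of sensitivity one exactly when $Y$ is $\varepsilon$-smooth. Smoothness is preserved by shifts, sums, and convolution with nonnegative functions. The next lemma is a quantitative form of the known optimality of $\mathrm{DLap}(p)$ [8].

**Lemma 3.2.** *Let $Y$ have PMF $f$ and finite mean. For $k\ne0$, put $s(k)=f(k)-pf(k-\operatorname{sgn}k)$. Then*
$$\mathbb E|Y|=\mathrm{OPT}_\varepsilon+\frac1{1-p}\sum_{k\ne0}\Big(|k|-\frac p{1+p}\Big)s(k),\tag{1}$$
$$\Pr[|Y|\ge t]\ge\varphi(t)-\frac1{1-p}\sum_{k\ne0}s(k)^-\qquad(t\ge1).\tag{2}$$
*If $Y$ is $\varepsilon$-smooth, then $\max f\le\varepsilon/2$, and $Y$ is within total variation distance $2(\mathbb E|Y|-\mathrm{OPT}_\varepsilon)$ of $\mathrm{DLap}(p)$.*

*Proof.* Let $g_k$ be the PMF of $k+\operatorname{sgn}(k)G$, where $G\sim\mathrm{Geom}(p)$. Unrolling the definition of $s$ gives
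$$f=Sf(0)\,P_{\mathrm{DLap}(p)}+\sum_{k\ne0}\frac{s(k)}{1-p}\,g_k,$$
and the coefficients sum to one. The $L^1$ error of $g_k$ is $|k|+p/(1-p)$, which gives (1). Its tail at $t$ lies between $p^{t-1}\ge\varphi(t)$ and $1$, which gives (2).

If $f$ is smooth, all coefficients are nonnegative. Then (1) gives the distance bound. Also $f(0)\le1/S\le\varepsilon/2$, and the same holds for every shift of $f$. □

### 3.2 Changing the Scale

The next lemma rests on the independence of the high and low digits of a geometric variable, as used in [4]. A related scaling step appears in [13].

**Lemma 3.3.** *Let $M\ge1$ be an integer with $M\varepsilon\le\sqrt\eta$. Let $D$ be the difference of two independent variables with PMF proportional to $p^i$ on $\{0,\dots,M-1\}$, and let $D'$ be an independent copy. Let $Y$ be $M\varepsilon$-smooth and independent of both. Then $MY+D$ is $\varepsilon$-smooth. If $\mathbb E|Y|\le(1+\eta)\mathrm{OPT}_{M\varepsilon}$, then*
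$$\mathbb E|MY+D+D'|\le(1+5\eta)\mathrm{OPT}_\varepsilon.$$

*Proof.* Let $F(z)$ be the probability generating function of $Y$. That of $MY+D$, multiplied by $1-pz$, is a positive multiple of
$$(1-p^Mz^M)F(z^M)\sum_{i=0}^{M-1}p^iz^{-i}.$$
This has nonnegative coefficients. The factor $1-p/z$ is handled symmetrically, so $MY+D$ is smooth.

The variable $D+D'$ has mean zero and absolute value below $2M$. Given $Y$, it changes the mean absolute error only if $|Y|\le1$, which has probability at most $3M\varepsilon/2$. So the error is at most $M\,\mathbb E|Y|+3M^2\varepsilon$. Finally, $M\,\mathrm{OPT}_{M\varepsilon}\le\mathrm{OPT}_\varepsilon$ and $3M^2\varepsilon\le4\eta\,\mathrm{OPT}_\varepsilon$. □

## 4 Problem Description

The parties, Alice and Bob, are semi-honest and can sample any distribution locally. OT is an ideal functionality. With a computationally secure OT, our protocols give computational DP, as in [15].

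The lookup in [15, Protocol 3] gives the parties additive shares of a uniformly chosen entry $T$ of a public table, with $T$ independent of each party's view. We make one change. Before the result is opened, Alice adds a private noise $A$ to her share, and Bob adds a private noise $B$ to his.

For a query value $x$, Alice then learns only $x+T+B$, and Bob learns only $x+T+A$. Reduction modulo the share modulus is post-processing, so we work over $\mathbb Z$.

**Definition 4.1.** A *table scheme* of length $L$ is a triple $(T,A,B)$ of independent integer random variables, where $T$ is a uniform entry of a table of length $L$. It is *$\varepsilon$-private* if $T+A$ and $T+B$ are both $\varepsilon$-smooth. Its *error* is $\mathbb E|T+A+B|$.

Our first problem is to find the least length $L^*(\varepsilon,\eta)$ of an $\varepsilon$-private scheme with error at most $(1+\eta)\mathrm{OPT}_\varepsilon$. The general functionality of [15] applies a function $\phi$ to draws from tables of lengths $L_1,\dots,L_N$. Its output is a uniform entry of one table of length $\prod_iL_i$, so lower bounds on $L^*$ apply to this product for every $\phi$.

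Our second problem drops the table structure. In a *counting protocol*, Alice holds $a$ and Bob holds $b$, both in $\{1,\dots,n\}$. They use independent private randomness and exchange any number of messages. They make at most $m$ calls to 1-out-of-2 bit OT, in either direction, on a schedule determined by the messages. Both learn an integer $y$, which we may take to be the last message.

The protocol is $(\varepsilon,\delta)$-DP if each party's view is $(\varepsilon,\delta)$-DP under a change of the other's input by one. Its error is $\max_{a,b}\mathbb E|y-a-b|$. We ask for the least $m$ that allows error $(1+\eta)\mathrm{OPT}_\varepsilon$.

## 5 Our Algorithm to Make a Table and Its Correction

### 5.1 Repairing a Table

Describe a table by its counting function $C(k)$, the number of entries equal to $k$. Assume that $C$ is symmetric, nonincreasing in $|k|$ and supported in $[-w,w]$, and let $L=\sum_kC(k)$. Its failure to be smooth is measured by the *deficits*
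$$d_k=(pC(k-1)-C(k))^+\qquad(k\ge1).$$
Put $\Lambda=(1-p^2)\sum_{t\ge0}p^tC(t)$. We use two corrections:
$$H_1(i)=\frac1\Lambda\sum_{k\ge1}d_k\big(p^{|i-k|}+p^{|i+k|}\big),\qquad H_2(i)=\frac{\min\{1,\,p^{|i|-2w-1}\}}{(1-p)L}.$$

**Lemma 5.1.** *Let $H=H_1$, or let $H=H_2$ if all $d_k\le1$. Let $A$ and $B$ have PMF proportional to $\mathbf 1_{\{0\}}+H$. Then $(T,A,B)$ is $\varepsilon$-private, with error at most $\mathbb E|T|+2\sum_i|i|H(i)$.*

*Proof.* The error bound is the triangle inequality. Write $\partial g(k)=g(k)-pg(k-1)$. The PMF of $T+B$ is symmetric and proportional to $C+C*H$. So it suffices to show $\partial C+C*\partial H\ge0$.

Since $H$ is smooth, $\partial H\ge0$. Also $\partial C(k)\ge0$ unless $1\le k\le w+1$. For these $k$ we need $(C*\partial H)(k)\ge d_k$.

For $H_1$, we have $\partial H_1(k-t)\ge d_k(1-p^2)p^t/\Lambda$ for $t\ge0$. Summing against $C(t)$ gives $d_k$. For $H_2$, we have $\partial H_2(k-t)=1/L$ for $|t|\le w$, so the convolution equals one. □

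### 5.2 Choosing the Table

**Theorem 5.2.** $\displaystyle L^*(\varepsilon,\eta)=O\Big(\frac{\log^2(1/\eta)}{\eta(\eta+\varepsilon^2)}\Big)$.

*Proof.* First suppose $\varepsilon\ge\sqrt\eta/2$. For a large constant $K$, set
$$n=\Big\lceil\frac{K\ln^2(1/\eta)}{\eta\varepsilon}\Big\rceil,\qquad C(k)=\lfloor np^{|k|}\rfloor,\qquad w=\Big\lfloor\frac{\ln n}\varepsilon\Big\rfloor.$$
All deficits are at most one. Rounding removes total weight
$$nS-L\le2w+1+\frac2{1-p}=O(w).$$
Hence $L=\Theta(n/\varepsilon)$, which is within the stated bound, and
$$\mathbb E|T|\le\frac{nS}L\,\mathrm{OPT}_\varepsilon=(1+O(w/L))\,\mathrm{OPT}_\varepsilon.$$
Moreover $\sum_i|i|H_2(i)=O(w^2/(\varepsilon L))$. By Lemma 5.1, the relative excess error is $O(w^2/L)=O(\ln^2n/(\varepsilon n))$. Since $\ln n=O(\ln K+\ln(1/\eta))$, this is at most $\eta$ for large $K$.

If $\varepsilon<\sqrt\eta/2$, take $M=\lfloor\sqrt\eta/\varepsilon\rfloor$ and build the scheme above for $M\varepsilon\in[\sqrt\eta/2,\sqrt\eta]$. Its length is $O(\log^2(1/\eta)/\eta^2)$. By Lemma 3.3, $(MT,\,MA+D,\,MB+D')$ is $\varepsilon$-private with relative excess at most $5\eta$. Replacing $\eta$ by $\eta/5$ throughout finishes the proof. □

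For sensitivity $\Delta$, the construction applies with $\varepsilon/\Delta$ in place of $\varepsilon$. The length remains $O(\log^2(1/\eta)/\eta^2)$ however large $\Delta$ is.

## 6 Lower Bounds on the Table Size

### 6.1 A Bound for Every ε

Small error forces the private noise to be narrow most of the time. Narrow noise cannot hide the jump in $P_T$ at the largest table entry unless that jump is very small.

**Theorem 6.1.** $\displaystyle L^*(\varepsilon,\eta)=\Omega\Big(\frac{\log(1/\eta)}{\eta(\eta+\varepsilon^2)}\Big)$.

*Proof.* Take an $\varepsilon$-private scheme of length $L$ with error at most $(1+\eta)\mathrm{OPT}_\varepsilon$. Shift $A$ and $B$ by opposite integers so that $0$ is a median of $T+A$. Then shift $T$ and $A$ by opposite integers so that $0$ is also a median of $T+B$. A median minimizes mean absolute deviation, so
$$\mathrm{OPT}_\varepsilon\ \le\ \mathbb E|T+A|,\ \mathbb E|T+B|\ \le\ (1+\eta)\mathrm{OPT}_\varepsilon.\tag{3}$$
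Put $u=\lceil1/\varepsilon\rceil$ and $q=\eta/\ln(1/\eta)$.

*Step 1: $B$ is concentrated.* Let $h(b)=\mathbb E|T+A+b|$. This convex function is minimal at $0$, and $\mathbb Eh(B)-h(0)\le\eta/\varepsilon$. Its second difference at $b$ is $2P_{T+A}(-b)$.

By (3) and Markov's inequality, some point within $4/\varepsilon$ of zero has $P_{T+A}=\Omega(\varepsilon)$. By smoothness, this holds on all of $[-u,u]$. Summing second differences shows that $h(b)-h(0)$ is $\Omega(\varepsilon b^2)$ for $2\le|b|\le u$, and $\Omega(|b|)$ for $|b|>u$. Therefore
$$\sigma^2:=1+\frac\eta{\varepsilon^2}+\mathbb E[B^2;|B|\le u]=O\Big(1+\frac\eta{\varepsilon^2}\Big),\qquad \mathbb E[|B|;|B|>u]=O\Big(\frac\eta\varepsilon\Big).\tag{4}$$
In particular, $\gamma:=\Pr[|B|>u]=O(\eta)$. With (3), we also get $\mathbb E|T|=O(1/\varepsilon)$.

*Step 2: little mass lies near the edge.* Let $R=\max|T|$. After negating all variables if necessary, $R=\max T$. By (2),
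$$\varphi(R+u+1)\le\Pr[|T+B|>R+u]\le\gamma.$$
So $\varepsilon R\ge\frac12\ln(1/\eta)$ and $R\ge4u$, since $\eta$ is small.

Let $B'$ be an independent copy of $B$, and let $g=P_{T+B+B'}$. If $T+B+B'>R+2u$, then $\max\{B,B'\}>u$. In that case, also $T\ge R/2$ or $\max\{B,B'\}>R/4$. By (4) and Markov's inequality,
$$\sum_{k>R+2u}g(k)\le2\gamma\Pr[T\ge R/2]+2\Pr[B>R/4]=O\Big(\frac\eta{\varepsilon R}\Big)=O(q).$$
As $g$ is smooth, the left side is at least $g(R+2u+1)/(1-p)$. Using smoothness again,
$$g(k)=O(\varepsilon q)\quad\text{whenever }|k-R|=O(1/\varepsilon).\tag{5}$$

*Step 3: removing the large values of $B$.* Split $P_B=\nu+\tau$, where $\nu$ is the restriction to $[-u,u]$. Put $\nu_2=\nu*\nu$ and $f=P_T*\nu_2$. Then
$$f=g-2\,P_{T+B}*\tau+P_T*\tau*\tau.\tag{6}$$
Let $\rho_0=\lceil4\sigma\rceil$ and $\rho_1=\max\{\rho_0,2u\}=O(1/\varepsilon)$. For an integer $\rho\in[\rho_0,\rho_1]$, consider the adjacent intervals
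$$I_1=(R-2\rho,R+\rho],\qquad I_2=(R+\rho,R+4\rho].$$

Both $g$ and $P_{T+B}*\tau\le g$ are smooth. By (5), each changes by $O(\varepsilon^2q\rho)$ under a shift by $3\rho$ in this range. Hence the masses that each gives to $I_1$ and $I_2$ differ by $O(\varepsilon^2q\rho^2)$.

For the last term of (6), note that $\Pr[|B|\le\rho]\ge1/2$ and $\max P_{T+B}\le\varepsilon/2$. So $T$ has mass at most $5\varepsilon\rho$ on any $3\rho$ consecutive integers. The last term therefore gives $I_1$ mass $O(\eta^2\varepsilon\rho)$. This is $O(\varepsilon^2q\rho^2)$, because $\varepsilon\rho\ge\sqrt\eta$. Writing $f(I)=\sum_{k\in I}f(k)$, we obtain
$$f(I_1)-f(I_2)\le O(\varepsilon^2q\rho^2).\tag{7}$$

*Step 4: choosing the scale.* Let $F(\rho)=\Pr[T>R-\rho]$. Choose the integer $\rho\in[\rho_0,\rho_1]$ that maximizes $F(\rho)/\rho^2$, and call the maximum $\mu$.

The measure $\nu_2$ is supported in $[-2u,2u]$ and has mass $(1-\gamma)^2$. Its second moment is at most $4\sigma^2\le\rho^2/4$, so it gives $[-\rho,\rho]$ mass at least $1/2$. Since $T\le R$,
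$$f(I_1)\ge\frac{F(\rho)}2=\frac{\mu\rho^2}2,\qquad f(I_2)\le\sum_{\rho<b\le2u}\nu_2(b)F(b)\le\mu\sum_bb^2\nu_2(b)\le\frac{\mu\rho^2}4.$$
Now (7) gives $\mu=O(\varepsilon^2q)$. Finally,
$$\frac1L\le\Pr[T=R]\le F(\rho_0)\le\mu\rho_0^2=O\big(q(\varepsilon^2+\eta)\big).\qquad\square$$

### 6.2 The Remaining Logarithm

In this subsection $\varepsilon$ is fixed, $\eta\to0$, and constants may depend on $\varepsilon$. Put $r=e^\varepsilon$, and let $\|x\|$ be the distance from $x$ to the nearest integer.

A *Pisot number* is a real algebraic integer greater than one whose other conjugates lie in the open unit disc. Examples are $2$ and the golden ratio. We use two classical facts [20, Chapter I]:

- If $r$ is a Pisot number, then $\|r^i\|$ decays geometrically.
- If $r>1$, $\lambda\ge1$ and $\sum_i\|\lambda r^i\|^2<\infty$, then $r$ is a Pisot number (Pisot's theorem).

**Lemma 6.2.** *For every sufficiently small $\eta$, there are $\lambda\in[1,r)$ and an integer $\ell=\Theta(\log(1/\eta))$ such that*
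$$\sum_{i=0}^{\ell}\|\lambda r^i\|=O\Big(\frac{\eta\,L^*(\varepsilon,\eta)}{\log(1/\eta)}\Big).$$

*Proof.* Take a scheme of length $L=L^*$, normalized as in (3). By Lemma 3.2, both $T+A$ and $T+B$ are within distance $O(\eta)$ of $\mathrm{DLap}(p)$. So the function $h$ of Step 1 satisfies $h(\pm1)-h(0)\ge1/S-O(\eta)$. Convexity now gives $\mathbb E|B|=O(\eta)$.

By (1), $\sum_{k\ge1}k\,\partial P_{T+B}(k)=O(\eta)$. Put $X=\sum_{k\ge1}k|\partial P_T(k)|$, and consider the identity
$$P_B(0)\,\partial P_T(k)=\partial P_{T+B}(k)-\sum_{j\ne0}P_B(j)\,\partial P_T(k-j).$$
Take absolute values, multiply by $k$, and sum over $k\ge1$. Using $k\le(k-j)^++|j|$ and $\sum_i|\partial P_T(i)|\le2$, we get
$$P_B(0)X\le O(\eta)+(1-P_B(0))X+2\,\mathbb E|B|.$$
Hence $X=O(\eta)$.

Let $n=LP_T(0)$. Then $n=\Theta(L)$, because $P_T(0)\ge1/S-O(\eta)$. For $k\ge1$, the number
$$LP_T(k)=np^k+L\sum_{i=1}^kp^{k-i}\,\partial P_T(i)$$
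is an integer. Therefore $\sum_{k\ge1}k\|np^k\|=O(LX)=O(\eta L)$.

Set $w=\lfloor\log_rn\rfloor$, $\lambda=np^w$ and $\ell=\lfloor w/2\rfloor$. Theorems 5.2 and 6.1 give $w=\Theta(\log(1/\eta))$. Keeping the terms $k=w-i$ with $0\le i\le\ell$ proves the lemma. □

**Lemma 6.3** (Erdős–Kahane; see [19]). *For almost every $r\in(1,e]$, there is $c>0$ such that for all large $\ell$ and all $\lambda\in[1,r)$, we have $\sum_{i=0}^{\ell}\|\lambda r^i\|\ge c\ell$.*

*Proof.* Appendix A gives the argument in the form needed here. □

**Theorem 6.4.** *Fix $\varepsilon\in(0,1]$ and let $\eta\to0$.*

1. *If $e^\varepsilon$ is a Pisot number, then $L^*=\Theta(\eta^{-1}\log(1/\eta))$.*
2. *Otherwise, $\eta L^*/\log(1/\eta)\to\infty$.*
3. *For almost every $\varepsilon$, $L^*=\Theta(\eta^{-1}\log^2(1/\eta))$.*

*Proof.* For the first claim, let $C(k)$ be the integer nearest to $r^{w-|k|}$ for $|k|\le w$, and zero elsewhere. Then $\sum_{k\ge1}|\partial C(k)|=O(1)$, while $L$ and $\Lambda$ are $\Theta(r^w)$. By (1) and Lemma 5.1 with $H_1$, the excess error is $O(wr^{-w})$. Taking $r^w$ to be a large constant times $\eta^{-1}\log(1/\eta)$ matches Theorem 6.1.

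For the second claim, suppose the ratio is bounded along a sequence $\eta\to0$. Pass to a subsequence on which the numbers $\lambda$ of Lemma 6.2 converge to some $\lambda_0\ge1$. By continuity, all partial sums of $\sum_i\|\lambda_0r^i\|$ are bounded by one constant. Pisot's theorem then makes $r$ a Pisot number.

The third claim follows from Lemmas 6.2 and 6.3 and Theorem 5.2. □

## 7 Arbitrary Protocols

Let $\eta,\delta\ge0$, and assume that $\zeta=\eta+\delta/\varepsilon$ is positive and at most a small absolute constant.

### 7.1 Our Protocol

We use the GMW protocol [9]. It evaluates Boolean circuits on XOR-shared bits with two bit OTs per AND gate and none per XOR gate. With ideal OT, a semi-honest party learns nothing beyond its own inputs and the opened values. A hidden fair coin is the XOR of two private coins.

**Theorem 7.1.** *For every $n$, there is an $(\varepsilon,\delta)$-DP counting protocol with error at most $(1+\eta)\mathrm{OPT}_\varepsilon$ that always uses $O(\log(1/\zeta))$ bit OTs.*

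*Proof.* First let $\delta=0$. Without using the inputs, we generate integers $z_A$ for Alice and $z_B$ for Bob, each $\varepsilon$-smooth given the other party's view. Exchanging $a+z_A$ and $b+z_B$ is then $(\varepsilon,0)$-DP, and the output is their sum.

It suffices to achieve relative excess $O(\eta)$. By Lemma 3.3, applied through the shares $Mz_A+D$ and $Mz_B+D'$, we may assume $\varepsilon\ge\sqrt\eta/2$.

Let $Q$ be the least power of two with $Q\ge\eta^{-5}$, and set
$$\kappa=4\log_2Q,\qquad W=\Big\lceil\frac{2^\kappa\ln2}{(1-\eta)\varepsilon}\Big\rceil,\qquad\varepsilon_1=\frac{2^\kappa\ln2}W.$$
Then $(1-2\eta)\varepsilon\le\varepsilon_1\le(1-\eta)\varepsilon$. The protocol has three steps.

1. **Trials.** Alice draws $\alpha$ and Bob draws $\beta$, each with PMF proportional to $2^{-i/W}$ on $\{0,\dots,W-1\}$. They toss a hidden fair coin. They reject if the coin is $0$ and $\alpha<W-\beta$. The comparison runs from the top bit, and after each bit they open only whether rejection is already certain. On rejection they start a fresh trial. On acceptance they compute $X=(\alpha+\beta)\bmod W$ in shared form.
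2. **Hidden noise.** Let $K$ be the number of leading zeros among $\kappa$ hidden coins. They compute $G=\lfloor(WK+X)/2^\kappa\rfloor$. They generate an independent copy $G'$ in the same way and set $T=G-G'$.
3. **Integer shares.** Alice draws $A$, which is uniform on $\{0,\dots,Q-1\}$ with probability $Q^{-2}$ and zero otherwise. She also draws $R_A\sim\mathrm{DLap}(e^{-\eta\varepsilon})$. Bob draws $B,R_B$ likewise. Computing modulo $Q$, they open the residue $v\in(-Q/2,Q/2]$ of $V=T+A+B+R_A+R_B$. They set $z_A=v-R_A$ and $z_B=-R_B$.

*Cost.* Each comparison step takes $O(1)$ AND gates. A trial is rejected with probability at most $1/2$. It is rejected later than step $i$ only if $\alpha$ and $W-\beta$ agree in their top $i$ bits, which has probability $O(2^{-i})$. So for a small constant $\theta>0$,
$$\mathbb E[e^{\theta\cdot\text{steps}};\ \text{rejected}]\le3/4.$$
By Markov's inequality, the rejected trials take $O(\kappa)$ steps in total, except with probability $2^{-\kappa}$.

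The parties check this budget between trials. If it is exceeded, they instead draw $z_A,z_B\sim\mathrm{DLap}(p)$ locally. This fallback is private and adds $O(2^{-\kappa}/\varepsilon)$ to the error. It does not bias an accepted trial.

The indicators of the values of $K$ take $O(\kappa)$ AND gates, and the bits of $WK$ are XORs of these indicators. The rest is a constant number of additions and comparisons of $O(\kappa)$-bit numbers. The total is $O(\log(1/\eta))$ OTs.

*Privacy.* In an accepted trial, all opened bits say "not yet rejected". Let $c=1$ if $\alpha+\beta\ge W$, and $c=0$ otherwise. Given Alice's view, $\beta$ has PMF proportional to $2^{-\beta/W}2^{c-1}$, and hence to $2^{-X/W}$. So $X$ has PMF proportional to $2^{-i/W}$ whatever her view is. The same holds for Bob.

Without the cap $K\le\kappa$, the variable $WK+X$ would follow $\mathrm{Geom}(2^{-1/W})$, and $G$ would follow $\mathrm{Geom}(e^{-\varepsilon_1})$. Thus, before Step 3, $T$ is independent of each view and within distance $2Q^{-4}$ of $\mathrm{DLap}(e^{-\varepsilon_1})$. The periodic function $f(j)=\Pr[T+B\equiv j\bmod Q]$ is therefore $\varepsilon_1$-smooth, since
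$$f(j\pm1)-e^{-\varepsilon_1}f(j)\ge(1-e^{-\varepsilon_1})Q^{-3}-4Q^{-4}\ge0.$$
Given Alice's view after Step 3, the PMF of $R_B$ at $j$ is proportional to
$$e^{-\eta\varepsilon|j|}\,f(v-A-R_A-j).$$
This is $\varepsilon$-smooth, because $\eta\varepsilon+\varepsilon_1\le\varepsilon$. Bob's case is symmetric.

*Error.* We have $z_A+z_B=T+A+B+(v-V)$. Coupling with the uncapped variables gives $\mathbb E|T|\le\mathrm{OPT}_{\varepsilon_1}+O(2^{-\kappa}/\varepsilon)$. Also $\mathbb EA=\mathbb EB\le1/Q$. Finally,
$$|v-V|\le2|V|\,\mathbf 1[|V|\ge Q/2]\le4V^2/Q,$$
and $\mathbb EV^2=O((\eta\varepsilon)^{-2})=O(\eta^{-3})$. The error is thus $(1+O(\eta))\mathrm{OPT}_\varepsilon$.

*Positive $\delta$.* If $\delta/\varepsilon\le\eta$, use the protocol above. Otherwise run it with privacy parameter $\varepsilon+\delta$ and relative excess $\delta/\varepsilon$. Its analysis holds for privacy parameters up to $2$, with other constants. Pure $(\varepsilon+\delta)$-DP implies $(\varepsilon,\delta)$-DP. Convexity of $\sinh$ gives $(1+\delta/\varepsilon)\mathrm{OPT}_{\varepsilon+\delta}\le\mathrm{OPT}_\varepsilon$. □

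The shares $z_A,z_B$ do not depend on the inputs. They can therefore replace the lookups of [15] for any additively shared query of sensitivity one.

### 7.2 A Matching Lower Bound

Privacy forces large errors to occur with some small probability. Near-optimal accuracy forces them to be unexpected by both parties. We show that few OTs cannot produce such an event.

**Theorem 7.2.** *Let $n\ge1/(\varepsilon\zeta)$. Every $(\varepsilon,\delta)$-DP counting protocol with error at most $(1+\eta)\mathrm{OPT}_\varepsilon$ has*
$$m\ge\frac14\log_2\frac1{\zeta\ln(1/\zeta)}-O(1).$$

*Proof.* Pad the protocol to exactly $m$ calls. Choose $a,b$ independently and uniformly, and put $Z=y-a-b$.

Let $\pi$ be the transcript of messages. Let $I$ consist of $\pi$ and Alice's OT inputs and outputs, and define $J$ likewise for Bob. A *cell* is a pair $c=(I,J)$ of positive probability. Each $\pi$ has at most $8^m$ cells, since a call has three input bits.

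*Step 1: the structure of cells.* Consider an execution without OT, in which each receiver guesses its output by a private fair coin. Now the parties' inputs and coins form a product space. Call its measure $\mu\otimes\nu$. The real execution is this one conditioned on all $m$ guesses being right, an event of probability $2^{-m}$ for any inputs and original coins.

Each transcript $\pi$ corresponds to a rectangle $\mathcal A_\pi\times\mathcal B_\pi$, and these rectangles are disjoint. The values $I$ and $J$ split the two sides into sets $\mathcal A_I$ and $\mathcal B_J$. The pair $(I,J)$ determines whether the guesses are right. Hence, in the real execution,
$$\Pr[c]=2^m\mu(\mathcal A_I)\nu(\mathcal B_J),\quad\Pr[I]\le2^m\mu(\mathcal A_I)\nu(\mathcal B_\pi),\quad\Pr[J]\le2^m\mu(\mathcal A_\pi)\nu(\mathcal B_J).$$
It follows that
$$\sum_{c=(I,J)}\frac{\Pr[I]\Pr[J]}{\Pr[c]}\le8^m\,2^m\sum_\pi\mu(\mathcal A_\pi)\nu(\mathcal B_\pi)\le16^m.\tag{8}$$
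The event that $I$ occurs with correct guesses is also a rectangle. So $a$ and $b$ are independent given $I$, and likewise given $J$.

*Step 2: tails given one party's information.* Let $d(a,I)$ be the term subtracted in (2) for the conditional law of $Z$ given $(a,I)$. For neighboring $b,b'$ in range, privacy gives
$$\sum_I\big(p\Pr[I\mid a,b]-\Pr[I\mid a,b']\big)^+\le\delta.$$
Averaging over the inputs and including the two ends of the range,
$$\mathbb Ed\le\frac{2\delta+2/n}{1-p}\le8\zeta.$$
By (2), the quantities
$$g_t=\Pr[|Z|\ge t\mid a,I]-\varphi(t)+d(a,I)$$
are nonnegative. With $t_1=\lceil\varepsilon^{-1}\ln(1/\zeta)\rceil$, accuracy gives
$$\sum_{t=1}^{t_1}\mathbb Eg_t\le(\eta+p^{t_1})\mathrm{OPT}_\varepsilon+8\zeta t_1\le\frac\xi\varepsilon,\qquad\text{where }\xi=10\,\zeta\ln(1/\zeta).\tag{9}$$
The same holds on Bob's side.

*Step 3: the cell nearly determines $Z$.* Let $s=\lceil4/\varepsilon\rceil\le t_1$. Let $a_I$ be $y$ minus a median of $b$ given $I$. If $|a-a_I|\ge s$, conditional independence gives $\Pr[|Z|\ge s\mid a,I]\ge1/2$. In that case
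$$\sum_{t\le s}g_t\ge s/2-\mathrm{OPT}_\varepsilon\ge1/\varepsilon.$$
So $\Pr[|a-a_I|\ge s]\le\xi$, by (9).

Define $b_J$ symmetrically. The event $\mathcal G=\{|a-a_I|<s,\ |b-b_J|<s\}$ fails with probability at most $2\xi$. On $\mathcal G$, the error $Z$ is within $2s$ of $z_c=y-a_I-b_J$.

*Step 4: bounding the tail.* Let $t$ be the largest integer with $\varphi(t)\ge12e^{25}\xi$. Since $\zeta$ is small, $t\ge1$ and $\varphi(t)=\Theta(\xi)$. Also
$$\varphi(t+5s)\ge e^{-25}\varphi(t)\ge12\xi>\varphi(t_1),$$
so $t+5s<t_1$.

Call $I$ *alert* if $\Pr[|Z|\ge t+s\mid I]\ge2\varphi(t)$. For alert $I$ and $t<t'\le t+s$,
$$\mathbb E[g_{t'}\mid I]\ge\tfrac12\Pr[|Z|\ge t+s\mid I].$$
Thus (9) gives $\Pr[I\text{ alert},\ |Z|\ge t+s]\le\xi/2$. Define alert $J$ in the same way, with the same bound.

Call a cell *far* if $|z_c|\ge t+3s$. On $\mathcal G$, the event $|Z|\ge t+5s$ implies that the cell is far, which in turn implies $|Z|\ge t+s$. We bound the sum of $\Pr[c\cap\mathcal G]$ over far cells in three groups.

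- Cells with $I$ or $J$ alert contribute at most $\xi$.
- Cells with $\Pr[c\cap\mathcal G]<\Pr[c]/2$ contribute at most $1-\Pr[\mathcal G]\le2\xi$.
- Every other far cell has $\Pr[c]\le4\varphi(t)\min\{\Pr[I],\Pr[J]\}$. So $\Pr[c]\le16\varphi(t)^2\Pr[I]\Pr[J]/\Pr[c]$. By (8), these cells contribute at most $16^{m+1}\varphi(t)^2$.

Adding the probability that $\mathcal G$ fails, and using $g_{t+5s}\ge0$ and $\mathbb Ed\le\xi$, we obtain
$$e^{-25}\varphi(t)-\xi\ \le\ \Pr[|Z|\ge t+5s]\ \le\ 5\xi+16^{m+1}\varphi(t)^2.$$
Since $6\xi\le e^{-25}\varphi(t)/2$, we conclude that $16^m=\Omega(1/\varphi(t))=\Omega(1/\xi)$. □

## 8 Numerical Evaluation

We take $\varepsilon=1$ and stop the recurrence of [15, Algorithm 1] early: $C(w)=1$ and $C(k-1)=\lfloor eC(k)\rfloor$. Read inward from the edge, the counts are
$$1,\ 2,\ 5,\ 13,\ 35,\ 95,\ 258,\ 701,\ 1905,\ 5178.$$
The only nonzero deficit is $d_{w+1}=p$, and $\Lambda\ge C(0)(1-p^{2w+2})$. Lemma 5.1 with $H_1$ bounds the error by
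$$\mathbb E|T|+\frac{4pS\,(w+1+p^{w+1}\mathrm{OPT}_1)}{C(0)(1-p^{2w+2})}.$$
For $w=5,7,9$, the values of $\mathbb E|T|$ are $178/207$, $1298/1519$ and $9548/11208$.

**Table 1: Comparison at $\varepsilon=1$.**

| Method | $\delta$ | $L^1$ error | Lookup communication |
|---|---|---|---|
| Trusted curator | 0 | 0.851 | none |
| Distributed sampling | 0 | 1.367 | none |
| [15], $N=2$ | $2^{-40}$ | 1.423 | 7.4 MB |
| [15], $N=3$ | $2^{-40}$ | 1.874 | 0.2 MB |
| Ours, $L=207$ | 0 | ≤ 1.062 | 0.8 KB (est.) |
| Ours, $L=1{,}519$ | 0 | ≤ 0.891 | 6.1 KB (est.) |
| Ours, $L=11{,}208$ | 0 | ≤ 0.859 | 45 KB (est.) |

The rows for [15] are the figures reported there. Our errors are proved bounds. Our communication figures use the estimate of [15], four bytes per entry, and omit the fixed cost of setting up OT. We have not implemented the protocol.

## 9 Conclusion

When each party privately repairs the tails, one short table gives pure DP with nearly the curator's error. We determined its length up to one logarithmic factor, and showed that for fixed $\varepsilon$ this factor depends on the arithmetic of $e^\varepsilon$. For arbitrary counting protocols over a large range, we determined the number of bit OTs up to a constant factor.

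The exact logarithmic factor remains open for particular values such as $\varepsilon=1$, and when $\varepsilon$ tends to zero with $\eta$. Our results concern one query and semi-honest parties. Theorem 7.2 does not cover OT of long strings or OT extension under computational assumptions.

## A Proof of Lemma 6.3

Fix $r_1\in(1,e)$ and a small $c>0$. Call $r\in[r_1,e]$ *bad for $\ell$* if some $\lambda\in[1,r)$ has $\sum_{i=0}^{\ell}\theta_i<c\ell$, where $\theta_i=\|\lambda r^i\|$.

Let $a_i$ be an integer nearest to $x_i=\lambda r^i$. Then $a_i\ge x_i/2$. Expanding around the identity $x_ix_{i+2}=x_{i+1}^2$ gives
$$\Big|a_{i+2}-\frac{a_{i+1}^2}{a_i}\Big|\le16(\theta_i+\theta_{i+1}+\theta_{i+2}).$$
Given $a_i$ and $a_{i+1}$, there are thus at most 49 choices for $a_{i+2}$. There is only one if the three errors sum to less than $1/32$. For a bad $r$, this condition fails at no more than $96c\ell$ indices.

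The pair $(a_0,a_1)$ has $O(1)$ values. So the number of sequences $(a_0,\dots,a_\ell)$ arising from bad $r$ is at most
$$O(1)\sum_{j\le96c\ell}\binom{\ell}{j}49^j=O(r_1^{\ell/2}),$$
provided that $c$ is small enough in terms of $r_1$.

Since $|a_\ell-ra_{\ell-1}|\le2$, each sequence confines $r$ to an interval of length $O(r_1^{-\ell})$. The set of $r$ that are bad for $\ell$ therefore has measure $O(r_1^{-\ell/2})$. By the Borel–Cantelli lemma, almost every $r\in[r_1,e]$ is bad for only finitely many $\ell$. Letting $r_1\downarrow1$ along a sequence completes the proof. □
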